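# Order Matters for Parameter-free Regret in High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Cutkosky obtain regret $\tilde O(\epsilon+\|u\|T^{1/p})$ in high probability from subgradient estimates with a bounded $p$th moment, $p\in(1,2]$. Their regularizer is built from the trajectory of past iterates, and we show that some such dependence is necessary. Call an algorithm *order-blind* if permuting the past gradients leaves its next iterate unchanged. Order-blind algorithms attain the rate $T^{1/p}$ in expectation. We prove that their optimal rate in high probability is $T^{p/(2p-1)}$, and is $T^{2/3}$ even when all feedback is $\pm1$. More generally, we determine up to absolute constants the minimax regret of deterministic algorithms whose iterates change by a relative amount at most $\kappa$ under permutations. We also show that $\pm1$ feedback can make standard coin-betting algorithms suffer regret $e^{\Omega(T)}$ at the origin with constant probability.

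## 1 Introduction

An online learner chooses points $w_1,\dots,w_T$, pays convex losses $\ell_t(w_t)$, and is compared with a fixed point $u$ through

$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

With exact gradients, *parameter-free* algorithms ensure $R_T(u)\le\epsilon+\tilde O(\|u\|\sqrt T)$ for every $u$. It suffices to play a suitable function of the time and the sum of the gradients (McMahan and Orabona, 2014; Foster et al., 2018). The BANCO algorithm of Jun and Orabona (2019) has this form in one dimension and tolerates sub-exponential noise, but its guarantee holds only in expectation.

The first high-probability bound is due to Zhang and Cutkosky (2022), who also allow heavy tails. They clip the gradients and add two regularizers. A fixed multiple of $|w|$ cancels the clipping bias. A Huber-type function, rebuilt each round from the earlier iterates, cancels the fluctuations. Their method has since been used for unconstrained linear bandits (Jacobsen et al., 2026). They explain why the usual concentration argument does not work without the second regularizer. This leaves open whether a better analysis, or a better potential function, could remove the dependence on the trajectory.

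We prove that it cannot. The table gives the optimal coefficient of $\|u\|$, up to logarithms, when the regret at the origin must stay constant.

| | In expectation | In high probability |
|---|---|---|
| All algorithms (Zhang and Cutkosky, 2022) | $T^{1/p}$ | $T^{1/p}$ |
| Order-blind algorithms (this paper) | $T^{1/p}$ | $T^{p/(2p-1)}$ |

The closest lower bound we know is that of Even-Dar et al. (2008). For two-expert algorithms that depend only on the difference of the cumulative gains, they show that the regrets to the best and to the average expert have product $\Omega(T)$. Time-dependent potentials escape that obstruction. Ours allows arbitrary dependence on time and on every symmetric statistic of the gradients.

Other recent work concerns adaptation to unknown heavy tails (Liu, 2025; Aggarwal, 2026) and the price of unknown parameters in stochastic optimization (Carmon and Hinder, 2024). Our lower bounds hold even when the noise parameters and the comparator are known. To our knowledge, no polynomial separation of this kind was previously available.

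**Motivation:** Follow-the-regularized-leader (FTRL) on linearized losses is order-blind for any regularizers and composite terms fixed in advance. It remains so under clipping at a fixed threshold, and when the regularizer depends on $\sum_s\|g_s\|^2$. The Krichevsky–Trofimov (KT) bettor (Orabona and Pál, 2016) is order-blind on $\pm1$ inputs, which is all that our proofs use. The lower bound therefore rules out a large part of the usual design space.

**Contribution and Organization:** Section 2 defines order sensitivity, and Section 3 explains the new exponent and the obstacles to proving it. Section 4 gives our main inequality, which limits how fast a safe algorithm can profit from a biased coin. Section 5 derives three consequences:

- the $T^{p/(2p-1)}$ lower bound and its extension to partial order sensitivity;
- a lower bound for an arbitrary allowance $\epsilon$ at the origin;
- the exponential failure of standard algorithms.

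Section 6 gives matching upper bounds in every Hilbert space. All proofs are in the appendices.

## 2 Preliminaries

We use the protocol of Zhang and Cutkosky (2022). The learner plays $w_t$ in a real Hilbert space. The adversary, knowing the history, then selects a convex $G$-Lipschitz loss $\ell_t$ and the law of an estimate $g_t$ such that

$$\mathbb E_t[g_t]\in\partial\ell_t(w_t),\qquad \mathbb E_t\|g_t-\mathbb E_t[g_t]\|^p\le\sigma^p .$$

Here $\mathbb E_t$ conditions on everything before $g_t$ is drawn. The learner observes only $g_t$.

We fix $G=2$ and $\sigma=1$; rescaling covers other positive values, with constants depending on them. We write $q=p/(p-1)\ge2$, so that $q/(q+1)=p/(2p-1)$. All lower bounds are on $\mathbb R$. An adversary on $\mathbb R$ is *binary* if $g_t\in\{-1,1\}$ always. Binary adversaries satisfy the moment condition for every $p\le 2$.

An algorithm is *$(\epsilon,\delta)$-safe* if $\mathbb P(R_T(0)>\epsilon)\le\delta$ against every adversary. Given also $U>0$, it *achieves $B$* if, against every adversary, with probability at least $1-\delta$,

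$$R_T(0)\le\epsilon\qquad\text{and}\qquad R_T(u)\le B\ \text{ for all }\|u\|\le U.$$

Algorithms may know $T,p,\epsilon,\delta$ and $U$.

**Definition 1.** Let $\kappa\in[0,1]$. A deterministic algorithm maps each feedback sequence $\mathbf g$ to a next iterate $w(\mathbf g)$. It is *$\kappa$-sensitive* if

$$\|w(\mathbf g)-w(\mathbf g')\|\le\kappa\|w(\mathbf g)\|$$

whenever $\mathbf g'$ is a permutation of $\mathbf g$. It is *order-blind* if it is $0$-sensitive. A randomized algorithm is order-blind if it is so for every value of its random seed.

A *path* is a finite sequence $x$ of up steps $(+1)$ and down steps $(-1)$. Let $w_t(x)$ be the iterate in round $t$ under the feedback $g_s=-x_s$, with the convention $w_t(x)=0$ for $t>T$. The *profit* of the path is

$$\Pi(x)=\sum_t x_tw_t(x).$$

If a path of length $T$ gives the exact gradients of linear losses, then $R_T(u)=u\sum_tx_t-\Pi(x)$.

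## 3 Challenges

A heuristic calculation identifies the exponent. Consider iterates proportional to $\exp((S_t-\gamma t)/N)$, where $S_t=\sum_{s\le t}x_s$. Up to logarithms, the regret is $|u|(\gamma T+N)$.

Now drive $S_t$ up and back down at full speed, and let $w$ be the largest iterate on the way. The descent gives back almost everything that the ascent earned, leaving a profit of about $\gamma Nw$. Noise in the $N$ rounds near the peak can cost $N^{1/p}w$. Safety thus requires $\gamma\gtrsim N^{-1/q}$, and then $\gamma T+N\gtrsim T^{q/(q+1)}$.

There are two obstacles to making this a proof. First, an order-blind algorithm is an arbitrary table indexed by the numbers of up and down steps. It need not be monotone or come from a potential, and it may profit greatly from any particular round trip. We need a family of trips whose profits nearly cancel for every table.

Second, the iterates can be exponentially large. A high-probability guarantee then says nothing about expected regret, because the failure event may dominate the expectation. We must turn safety into deterministic inequalities before averaging.

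## 4 Slow Growth via Round Trips

Fix integers $r\ge1$ and $n\ge10^8$, and set

$$m=rn,\qquad \gamma=\frac{n^{-1/q}}{300}.\tag{1}$$

The adversary can conceal a bias of $16\gamma$ for $m$ consecutive rounds, with probability at least $2^{-r}$. The profit of a safe algorithm must therefore cover $16\gamma\sum|w_t|$ over any such window, up to $\epsilon$.

We apply this to paths with three parts: a rapid ascent to a position typical of a coin with bias $\gamma$, then $m$ tosses of that coin, then a rapid descent. The tosses earn at most $\gamma\sum|w_t|$ in expectation. Most of the required profit must come from the ascent and descent.

Our main construction averages these paths over all starting times. We arrange that the total upward and downward traffic from each entry of the table agree to within a factor $1+O(\gamma)$. An order-blind algorithm cannot tell the two directions apart, so its gains and losses nearly cancel. The remainder is controlled by the algorithm's behavior on coins of smaller bias, and Grönwall's inequality closes the argument.

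**Theorem 2.** *Let $T\ge2$ and $U,\epsilon>0$. With $m,\gamma$ as in (1), define*

$$B^\star=\gamma TU-2\epsilon\Big(1+\frac{3T}{m}\Big)\exp\Big(\frac{8(\kappa+\gamma)T}{m}\Big).$$

*(a) If a deterministic $\kappa$-sensitive algorithm is $(\epsilon,\delta)$-safe with $\delta<11^{-r}$, then $R_T(U)\ge B^\star$ on some sequence of exact $\pm1$ gradients.*

*(b) Let $\kappa=0$. If a randomized order-blind algorithm is $(\epsilon,\delta)$-safe with $\delta<11^{-r}T^{-2}$, then $\mathbb P(R_T(U)\ge B^\star)>\delta$ on some such sequence.*

*(c) For $\kappa=0$ and $p=2$, both statements need safety only against binary adversaries.*

The large regret occurs on a noiseless sequence. It is the price of being prepared for noise.

## 5 Regret Lower Bounds via Tuning

Optimizing the window length gives the rate. Define

$$\Lambda=\frac{\log(UT/\epsilon)\log(1/\delta)}{T},\qquad 
\Gamma=\min\Big\{1,\ \Lambda^{\frac1{q+1}},\ (\Lambda/\kappa)^{\frac1q}\Big\},\tag{2}$$

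where the last entry is omitted if $\kappa=0$.

**Theorem 3.** *There are absolute constants $c>0$ and $T_0$ such that the following holds for $T\ge T_0$, $U\ge\epsilon$ and $\delta\le1/12$. If a deterministic $\kappa$-sensitive algorithm achieves $B$, then*

$$B\ge c\,UT\,\Gamma .$$

*For $\kappa=0$ and $\delta\le T^{-3}$, this also holds for randomized algorithms. For $\kappa=0$ and $p=2$, binary adversaries suffice.*

For example, with $\pm1$ feedback and $\Lambda\le1$, order-blind algorithms have

$$B=\Omega\Big(U\,T^{2/3}\big[\log(UT/\epsilon)\log(1/\delta)\big]^{1/3}\Big).$$

In general the bound is $U\min\{T^{p/(2p-1)},\,T^{1/p}\kappa^{-1/q}\}$ up to logarithms. So any deterministic algorithm with the guarantee of Zhang and Cutkosky must, under some reordering of its history, change its iterate by a relative amount at least $1/\mathrm{polylog}(T)$.

One might hope to avoid this by tolerating more regret at the origin. The next result has no restriction on $\epsilon$.

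**Theorem 4.** *There is an absolute $c>0$ such that, for all $T\ge2$ and $U,\epsilon>0$, every deterministic order-blind $(\epsilon,1/12)$-safe algorithm has*

$$R_T(U)\ge c\min\Big\{\frac{TU^p}{\epsilon^{p-1}},\ UT^{\frac p{2p-1}}\Big\}-4\epsilon$$

*on some sequence of exact $\pm1$ gradients.*

Take $p=2$ and $\epsilon=\sqrt T$. The regret is then $\Omega(U^2\sqrt T)$ for all $U$ between a large constant and $T^{1/6}$. This is the quadratic dependence of untuned gradient descent.

Alternatively, one might keep the usual noiseless bound and accept whatever risk comes with it. That risk is exponentially large.

**Theorem 5.** *For each $C\ge1$ there is $c>0$ such that the following holds for all large $T$. Suppose a deterministic algorithm is order-blind on $\pm1$ inputs, and on exact $\pm1$ gradients satisfies*

$$R_T(u)\le C+C|u|\sqrt{T\log(2+|u|T)}\qquad\text{for all }|u|\le e^T .$$

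*Then some binary adversary forces $\mathbb P\big(R_T(0)>e^{cT}\big)>1/12$.*

This applies to KT. It also applies to BANCO, although BANCO's expected regret at the origin is at most a constant.

## 6 Dimension-free Upper Bounds

One family of algorithms matches Theorem 3 for every $\kappa$. As in Zhang and Cutkosky (2022), we clip the gradients and produce a surplus that cancels the iterate-dependent noise.

The surplus has two sources. The first is a penalty $70\gamma t$ in the potential, which is order-blind. The second sets aside a $\kappa$ fraction of the gains whenever the potential reaches a new maximum. This use of the running maximum comes from the martingales of Azéma and Yor (1979) and the insurance strategies of Dawid et al. (2011).

> **Algorithm 1: Exponential potential with partial lock-in**
>
> **Require:** $\epsilon>0$, $\kappa\in[0,1]$, $\tau\ge1$, $N\ge560\tau$.
>
> **Initialize:** $\gamma=\tau^{1-p}$, $\ \nu(S)=\sqrt{N^2+\|S\|^2}-N$, $\ S_0=0$, $\ Z_0=Z_0^*=0$.
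>
> **For** $t=1,\dots,T$:
>
> 1. Set $h_t=e^{Z_{t-1}}+\kappa e^{2Z_{t-1}-Z^*_{t-1}}$ and $v_t=\nabla\nu(S_{t-1})$.
> 2. Play $w_t=\frac{\epsilon}{3N}h_tv_t$ and receive $g_t$.
> 3. Set $x_t=-g_t\min\{1,\tau/\|g_t\|\}$ and $S_t=S_{t-1}+x_t$.
> 4. Set $Z_t=(\nu(S_t)-70\gamma t)/N$ and $Z_t^*=\max\{Z^*_{t-1},Z_t\}$.

**Theorem 6.** *Algorithm 1 is $\kappa$-sensitive. Let $\lambda=\log((T+2)/\delta)$ and*

$$B(u)=\epsilon+\|u\|\Big(82\gamma T+N\log\Big(1+\frac{9N\|u\|}{\epsilon}\Big)\Big).$$

*Then $\mathbb E[R_T(u)]\le B(u)$ for each fixed $u$. If $N\ge1200\tau\lambda/(\kappa+\gamma)$, then with probability at least $1-\delta$ we have $R_T(u)\le B(u)$ for all $u$.*

With the smallest permitted $N$, three settings recover the table in Section 1. None requires a bound on $\|u\|$.

- $\kappa=0$ and $\tau=T^{1/p}$ give $T^{1/p}$ in expectation.
- $\kappa=0$ and $\tau=T^{1/(2p-1)}$ give $T^{p/(2p-1)}$ in high probability.
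- $\kappa=1$ and $\tau=T^{1/p}$ give $T^{1/p}$ in high probability.

Tuning to a given $U$ also matches the logarithms.

**Theorem 7.** *(a) For $T\ge T_0$, $U\ge\epsilon$ and $\delta\le1/T$, some deterministic $\kappa$-sensitive algorithm achieves $O(UT\Gamma)$. Hence the optimal value on $\mathbb R$ is $\Theta(UT\Gamma)$, with constants independent of all parameters.*

*(b) For all $U,\epsilon>0$ and $\delta\in(0,1)$, some deterministic order-blind algorithm achieves $O\big(\epsilon+TU^p(\lambda/\epsilon)^{p-1}\big)$.*

Together with Theorem 6, part (b) shows that both branches of Theorem 4 are attained, up to logarithms and an additive $O(\epsilon)$.

**Complexity Analysis:** In $\mathbb R^d$, Algorithm 1 stores one vector and one running maximum. Each round takes $O(d)$ operations, and all updates are explicit.

## 7 Conclusion

The order of the gradients is irrelevant to the optimal exponent of parameter-free regret with exact feedback, and also in expectation with noisy feedback. In high probability, ignoring it costs a factor $T^{(p-1)^2/(p(2p-1))}$, up to logarithms. The method of Zhang and Cutkosky can therefore be simplified until its only order-dependent quantity is a running maximum, but it cannot be made order-blind.

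**Limitations:** The lower bounds concern algorithms with limited order sensitivity. They do not decide the performance of methods that may be strongly order-dependent, such as mirror descent with varying steps. Our randomized bound needs $\delta\le T^{-3}$, and we do not know whether randomization helps at constant confidence. We have also not determined the dependence on the ratio $\sigma/G$.

## A Deterministic Consequences of Safety

Throughout Appendices A–C, $m$ and $\gamma$ are given by (1), and all losses are linear. An adversary whose path ends before round $T$ continues with zero losses and fair $\pm1$ feedback. Steps after round $T$ are ignored.

We describe two families of inequalities on the iterates, which we call *tests*. Each test has its own adversary, which does not depend on the algorithm. Since $w_t=0$ for $t>T$, each family has only finitely many distinct members.

The first family uses the rare-spike distribution that is standard in heavy-tailed lower bounds (Bubeck et al., 2013).

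**Lemma 8 (Spike Tests).** *Fix a path $x$, a set $J$ of at most $m$ of its rounds, and signs $(s_t)_{t\in J}$. There is an adversary against which every deterministic algorithm violating*

$$\Pi(x)+\epsilon\ge16\gamma\sum_{t\in J}s_tw_t(x)\tag{3}$$

*has $\mathbb P(R_T(0)>\epsilon)\ge11^{-r}$.*

*Proof.* Outside $J$, send the exact gradient $-x_t$. For $t\in J$, send $g_t=-x_t+32n\gamma s_t\chi_t$, where the $\chi_t$ are independent Bernoulli variables of mean $1/(2n)$. The mean of $g_t$ is $-x_t+16\gamma s_t\in[-2,2]$. Its central $p$th moment is at most

$$(16\gamma)^p\big(1+(2n)^{p-1}\big)\le(32\gamma)^pn^{p-1}\le1 .$$

All the $\chi_t$ vanish with probability at least $(1-\frac1{2n})^{rn}\ge2^{-r}$. In that event the algorithm sees the feedback $-x$, and $R_T(0)=-\Pi(x)+16\gamma\sum_Js_tw_t(x)>\epsilon$. ∎

For binary feedback, we use noise that moves the path for only one round. Fix a path and at most $m$ disjoint pairs of consecutive rounds, each containing one up step and one down step. Replace the steps of pair $k$ by $(\zeta_k,-\zeta_k)$, where $\zeta_k\in\{\pm1\}$.

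For an order-blind algorithm, $\zeta_k$ affects only the iterate in the second round of pair $k$. The profit therefore has the form

$$\Pi_0+\sum_k\zeta_kb_k .$$

Let $z_k$ be the iterate in the first round of pair $k$. The numbers $\Pi_0,b_k,z_k$ do not depend on $\zeta$, and they are linear in the algorithm's table of iterates.

**Lemma 9 (Swap Tests).** *For each of the two inequalities*

$$\Pi_0+\epsilon\ge\frac{\|b\|_1}{2\sqrt n},\qquad \Pi_0+\epsilon\ge\frac{\|b-z\|_1}{2\sqrt n},\tag{4}$$

*there is a binary adversary against which every deterministic order-blind algorithm violating it has $\mathbb P(R_T(0)>\epsilon)\ge11^{-r}$.*

*Proof.* The first adversary draws independent fair signs $\zeta_k$ and presents the resulting path with exact gradients. Then $-R_T(0)=\Pi_0+\sum_k\zeta_kb_k$.

The second adversary differs only in the first round of each pair. There it uses the zero loss, and the fair sign $-\zeta_k$ is pure noise. Then $-R_T(0)=\Pi_0+\sum_k\zeta_k(b_k-z_k)$.

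In both cases the claim follows from Lemma 14. ∎

A *trial* consists of a prefix path, a window length $\ell\in\{0,\dots,m\}$, and nonnegative integers $d_0,\dots,d_\ell$. To *run it at bias $a$* means to form the following random path:

1. Follow the prefix.
2. Take $\ell$ independent steps, each up with probability $a$. These form the *window*.
3. Take $d_k$ down steps, where $k$ is the number of up steps in the window. These form the *suffix*.

Let $J$ be the set of window rounds other than the last.

**Lemma 10 (Window Inequality).** *Suppose a deterministic algorithm passes all tests (3). Alternatively, suppose that $p=2$ and that it is order-blind and passes all tests (4). Then every trial run at a bias $a\in[\frac12,\frac23]$ satisfies*

$$\mathbb E[\Pi]+\epsilon\ge16\gamma\,\mathbb E\sum_{t\in J}|w_t|.\tag{5}$$

*Proof.* In the first case, apply (3) to each realized path with $s_t$ the sign of $w_t$, and take expectations.

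In the second case, divide the window into consecutive pairs, starting from either its first or its second round. Condition on the unpaired steps and on the number of up steps in each pair. This determines the suffix. The pairs containing one step of each kind then have independent, uniformly random orders, so the conditional mean of $\Pi$ is $\Pi_0$. Averaging the two inequalities (4) gives

$$\Pi_0+\epsilon\ge\frac{\|z\|_1}{4\sqrt n}.$$

A pair contains one step of each kind with probability $2a(1-a)\ge4/9$, independently of its first iterate. Each $t\in J$ begins a pair in exactly one of the two pairings. Taking expectations and averaging over the pairings gives (5) with coefficient $1/(18\sqrt n)$, which is at least $16\gamma$. ∎

## B Round Trips and the Growth Bound

A path is at *vertex* $(i,j)$ after $i$ up steps and $j$ down steps. Let $\bar w(i,j)$ be the iterate that follows $i$ up steps and then $j$ down steps, with $\bar w(i,j)=0$ if $i+j\ge T$. For a $\kappa$-sensitive algorithm, every iterate $w$ played at a vertex $v$ satisfies

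$$|w-\bar w(v)|\le\kappa|\bar w(v)|,\qquad \tfrac12|\bar w(v)|\le|w|\le2|\bar w(v)|.\tag{6}$$

A walk whose steps are up with probability $a$ visits $(i,j)$ with probability

$$P_a(i,j)=\binom{i+j}{i}a^i(1-a)^j .$$

We first construct ascents and descents that use each vertex with exactly the same probability.

**Lemma 11 (Balanced Round Trips).** *Let $a\in[\frac12,\frac23]$. There is a function $Q\ge0$ on the vertices with the following properties.*

1. *For each $j\ge0$ there is a random path, called ascent $j$. It follows a fair walk until its $j$th down step and then takes a run of up steps. It ends at $(i,j)$ with probability $(1-a)P_a(i,j)$. Its final run takes a step from $(i,j)$ with probability $Q(i,j)$.*
2. *For each $i\ge0$ there is a random run of down steps, called descent $i$. It starts at $(i,j)$ with probability $aP_a(i,j)$. It takes a step from $(i,j)$ with probability $Q(i,j)$.*
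3. $Q(i,j)\le P_a(i,j)+3j\int_{1/2}^aP_s(i,j)\,ds$.

*Proof.* Couple a fair walk and an $a$-biased walk so that the biased walk steps up whenever the fair one does. Let $I_t\le I'_t$ be their respective numbers of up steps by time $t$. Define

$$Q(i,j)=\mathbb P\big(I_{i+j}\le i<I'_{i+j+1}\big).$$

*Ascents.* Let $F_j$ count the fair walk's up steps before its $j$th down step, with $F_0=0$. Let $K_j$ count the biased walk's up steps before its $(j+1)$st down step. The coupling gives $F_j\le K_j$.

Ascent $j$ follows the fair walk to $(F_j,j)$ and then runs up to $(K_j,j)$. The event $K_j=i$ says that the biased walk visits $(i,j)$ and then steps down, so it has probability $(1-a)P_a(i,j)$. The run takes a step from $(i,j)$ exactly when $F_j\le i<K_j$. This is the event defining $Q(i,j)$.

*Descents.* Let $D_i$ and $D'_i$ count the down steps before the $(i+1)$st up step in the fair and biased walks. Then $D'_i\le D_i$.

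Descent $i$ starts at $(i,D_i')$ and takes $D_i-D'_i+1$ steps. As above, $\mathbb P(D'_i=j)=aP_a(i,j)$. The descent takes a step from $(i,j)$ exactly when $D'_i\le j\le D_i$. The first inequality is equivalent to $I'_{i+j+1}>i$, and the second to $I_{i+j}\le i$. So this is again the event defining $Q(i,j)$.

*The bound on $Q$.* Put $t=i+j$ and split according to whether $I'_t>i$:

$$Q(i,j)=\mathbb P(I'_t>i)-\mathbb P(I_t>i)+aP_a(i,j).$$

Part 3 follows because $\frac{d}{ds}\mathbb P(\mathrm{Bin}(t,s)>i)=\frac{j}{1-s}P_s(i,j)$ and $1-s\ge\frac13$. ∎

**Lemma 12 (Slow Growth).** *Suppose a deterministic $\kappa$-sensitive algorithm satisfies (5) for all trials and all $a\in[\frac12,\frac23]$. If $x$ consists of $T$ independent signs of mean $\gamma$, then*

$$\mathbb E[\Pi(x)]\le2\epsilon\Big(1+\frac{3T}m\Big)\exp\Big(\frac{8(\kappa+\gamma)T}{m}\Big).$$

*Proof.* Let $a^\star=(1+\gamma)/2\le2/3$, and define the polynomial

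$$A(a)=\sum_vP_a(v)|\bar w(v)| .$$

Fix $a\in[\frac12,a^\star]$, and take $Q$, the ascents and the descents from Lemma 11.

**Step 1: a weighted family of trials.** We use two kinds of random trials.

- For each $v=(i,j)$ with $j<T$, take a trial of weight $P_a(v)$ and window length $m$. Its prefix is ascent $j$ conditioned to end at $v$.
- For each $\ell=0,\dots,m-1$, take a trial of weight $1$ with empty prefix and window length $\ell$.

In every trial, the suffix length for a possible window endpoint $v'=(i',j')$ is distributed as the length of descent $i'$ conditioned to start at $v'$. Prefixes and suffix lengths are drawn independently of each other and of the window steps. Hence (5) applies conditionally on them.

Part 1 of Lemma 11 gives $\sum_iP_a(i,j)=1/(1-a)\le3$. The total weight is thus at most $3T+m$. Profits are bounded, so all sums below converge absolutely.

**Step 2: the windows.** Group the trials of the first kind by the time $k=i+j$ at which their windows start. Together with the trials of the second kind, the groups occupy the time intervals $[\max\{k,0\},k+m]$ for $k\ge-m$, once each.

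By the Markov property, at each time in its interval a group puts weight $P_a(v')$ on every vertex $v'=(i',j')$ of that time with $j'<T$. Each time is the right endpoint of exactly one interval. Each step $t\to t+1$ lies in exactly $m$ intervals and is the last step of exactly one.

Consequently, for every vertex $v=(i,j)$ with $j<T$:

- windows end at $v$ with total weight $P_a(v)$;
- window steps are taken from $v$ with total weight $mP_a(v)$;
- steps in $J$ are taken from $v$ with total weight $(m-1)P_a(v)$.

Each window step has conditional mean $2a-1\in[0,\gamma]$. By (6), the windows contribute at most $2\gamma mA(a)$ to the weighted expected profit. The weighted right side of (5) is at least $8\gamma(m-1)A(a)\ge4\gamma mA(a)$.

**Step 3: the prefixes and suffixes.** The weighted law of the prefixes is $\frac1{1-a}$ times the sum of the laws of ascents $0,\dots,T-1$. The fair part of an ascent has expected profit zero, by optional stopping. By (6), the prefixes therefore contribute at most

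$$\frac1{1-a}\sum_vQ(v)\big(\bar w(v)+\kappa|\bar w(v)|\big).$$

A down step from $v$ earns at most $-\bar w(v)+\kappa|\bar w(v)|$, whatever the earlier path. Suffixes starting at vertices with $j\ge T$ earn nothing. By the endpoint weights in Step 2 and part 2 of Lemma 11, the suffixes contribute at most

$$\frac1a\sum_vQ(v)\big(-\bar w(v)+\kappa|\bar w(v)|\big).$$

The sum of these two bounds is at most

$$\frac{2a-1+\kappa}{a(1-a)}\sum_vQ(v)|\bar w(v)|\le5(\kappa+\gamma)\Big(A(a)+3T\int_{1/2}^aA(s)\,ds\Big),$$

where we used part 3 of Lemma 11.

**Step 4: Grönwall's inequality.** Summing (5) over the weighted trials gives

$$2\gamma mA(a)\le\epsilon(3T+m)+5(\kappa+\gamma)A(a)+15(\kappa+\gamma)T\int_{1/2}^aA(s)\,ds .$$

By (1), $\gamma m\ge\sqrt n/300\ge10\ge5(\kappa+\gamma)$. Thus, for all $a\in[\frac12,a^\star]$,

$$A(a)\le\frac\epsilon\gamma\Big(1+\frac{3T}m\Big)+\frac{15(\kappa+\gamma)T}{\gamma m}\int_{1/2}^aA(s)\,ds .$$

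This interval has length $\gamma/2$, so Grönwall's inequality yields

$$\gamma A(a^\star)\le\epsilon\Big(1+\frac{3T}{m}\Big)e^{8(\kappa+\gamma)T/m}.$$

Finally, $\mathbb E[\Pi(x)]=\gamma\,\mathbb E\sum_tw_t\le2\gamma A(a^\star)$ by (6). ∎

**Proof of Theorem 2.** *(a)* By Lemma 8, the algorithm passes all tests (3). Lemmas 10 and 12 then show that $U\sum_tx_t-\Pi(x)$ has expectation at least $B^\star$ for independent signs of mean $\gamma$. Some path attains at least this value.

*(b)* We reduce the number of relevant constraints with Helly's theorem, as is done in scenario optimization (Calafiore and Campi, 2005). On $\pm1$ inputs, a deterministic order-blind algorithm is a vector $\bar w\in\mathbb R^{D}$, where $D=T(T+1)/2$. Consider all tests (3), together with the constraints

$$U\sum_tx_t-\Pi(x)<B^\star\qquad\text{for }x\in\{\pm1\}^T.$$

These define finitely many convex sets, and the proof of (a) shows that their intersection is empty. By Helly's theorem, some subfamily of at most $D+1\le T^2$ sets already has empty intersection.

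Every seed violates a member of this subfamily. Hence one member is violated with probability at least $T^{-2}$. If it were a test, Lemma 8 would give $\mathbb P(R_T(0)>\epsilon)\ge11^{-r}T^{-2}>\delta$, contradicting safety. It is therefore one of the regret constraints, which proves (b).

*(c)* Repeat both arguments with the tests (4) and Lemma 9. These tests are also convex in $\bar w$. ∎

## C Proofs of the Regret Lower Bounds

**Proof of Theorem 3.** For a deterministic algorithm, let $r$ be the largest integer with $11^{-r}>\delta$. For a randomized one, let it be the largest with $11^{-r}>T^2\delta$, and note that $T^2\delta\le\delta^{1/3}\le1/T$. Taking $T_0\ge12$, in both cases $r\ge1$ and $r\ge\log(1/\delta)/15$.

Write $L=\log(UT/\epsilon)\ge\log T$ and $\Lambda_r=rL/T$. Define $\Gamma_r$ by (2) with $\Lambda_r$ in place of $\Lambda$. Since $q\ge2$ and $\kappa\le1$,

$$\Gamma_r\ge\Gamma/15,\qquad \Gamma_r\ge T^{-1/2},\qquad \Gamma_r^{q-1}\le\Lambda_r^{1/3},\qquad(\kappa+\Gamma_r)\Gamma_r^q\le2\Lambda_r .$$

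Choose $n=\lceil10^8\,\Gamma_r^{-q}\rceil$. Then $c_1\Gamma_r\le\gamma\le\Gamma_r$ for an absolute $c_1>0$, and $T/m\le10^{-8}T\Gamma_r^q/r$. The exponent in $B^\star$ is therefore at most $16\cdot10^{-8}L\le L/12$.

For an absolute $C_1$, the ratio of the subtracted term in $B^\star$ to $\gamma TU$ is at most

$$C_1e^{L/12}\Big(\frac{\epsilon}{UT\Gamma_r}+\frac{\epsilon\,\Gamma_r^{q-1}}{Ur}\Big)\le C_1e^{L/12}\Big(e^{-L/2}+(Le^{-L})^{1/3}\Big)\le2C_1e^{-L/12}.$$

Here we used $\epsilon\le U$ and $L\le e^{L/2}$. For a large enough absolute $T_0$, the ratio is at most $1/2$. Theorem 2 then gives $B\ge B^\star\ge\gamma TU/2\ge c_1UT\Gamma/30$. ∎

**Proof of Theorem 4.** Apply Theorem 2(a) with $\kappa=0$, $r=1$ and

$$n=\Big\lceil10^8\max\big\{T^{q/(q+1)},\ (\epsilon/U)^p\big\}\Big\rceil .$$

The exponent $8\gamma T/n$ is less than $\log2$, so $B^\star\ge\gamma TU-4\epsilon-12\epsilon T/n$. Since $n^{1/p}\ge10^4\epsilon/U$,

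$$\frac{12\epsilon T}{n}=3600\,\frac{\epsilon}{U}\,n^{-1/p}\cdot\gamma TU\le0.36\,\gamma TU .$$

Finally, $\gamma$ is at least an absolute constant times $\min\{T^{-1/(q+1)},(U/\epsilon)^{p-1}\}$. ∎

**Proof of Theorem 5.** Take $p=2$, $\kappa=0$ and $r=1$, and put $\eta=\gamma^2/(8C^2)$. Since $\gamma=1/(300\sqrt n)$, we can fix $n\ge10^8$, depending only on $C$, such that $8\gamma/n\le\eta/2$. Set $U=e^{\eta T}$ and $\epsilon=e^{\eta T/4}$. As $T\to\infty$,

$$B^\star\ge\gamma TU-2(1+3T)e^{3\eta T/4}=(1-o(1))\,\gamma TU .$$

The assumed bound gives $R_T(U)\le(1+o(1))\gamma TU/\sqrt8$ on every sequence of exact $\pm1$ gradients. The proof of Theorem 2(c) uses order-blindness only on $\pm1$ inputs. So for large $T$, the algorithm is not $(\epsilon,1/12)$-safe against binary adversaries. Take $c=\eta/4$. ∎

## D Analysis of Algorithm 1

Here $\gamma=\tau^{1-p}\le1$. Let $\mu_t=-\mathbb E_t[g_t]$. Minkowski's inequality gives $\mathbb E_t\|g_t\|^p\le3^p\le9$. Hence the clipped vectors satisfy

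$$\|\mathbb E_tx_t-\mu_t\|\le9\gamma,\qquad\mathbb E_t\|x_t\|^2\le9\tau\gamma,\qquad\mathbb E_t\|x_t\|\le3.\tag{7}$$

Define $M_t=e^{Z_t^*}$ and

$$y_t=\langle v_t,x_t\rangle+\frac{\|x_t\|^2}\tau+\gamma\|x_t\|,\qquad \mathrm{Noise}=\sum_{t=1}^Th_t\big(y_t-\mathbb E_ty_t-14\gamma\big).$$

Since $\|v_t\|\le1$, we have $|y_t|\le3\|x_t\|$. Together with (7), this gives

$$\mathbb E_ty_t\le\langle v_t,\mu_t\rangle+21\gamma,\qquad|y_t-\mathbb E_ty_t|\le6\tau,\qquad\mathbb E_ty_t^2\le81\tau\gamma.\tag{8}$$

**Lemma 13 (Surplus).** *Algorithm 1 satisfies*

$$\sum_{t=1}^T\langle\mu_t,w_t\rangle\ge\frac\epsilon3e^{Z_T}-\epsilon+\frac{\epsilon}{3N}\Big(\frac{(\kappa+\gamma)N}2M_T-\mathrm{Noise}\Big).$$

*Proof.* Let $\Delta_t=Z_t-Z_{t-1}$. The function $\nu$ is $1$-Lipschitz and $(1/N)$-smooth. Thus $|\Delta_t|\le(\|x_t\|+70\gamma)/N\le1/2$, and

$$
\begin{aligned}
N(\Delta_t+2\Delta_t^2)&\le\langle v_t,x_t\rangle+\frac{\|x_t\|^2}{2N}-70\gamma+\frac{4(\|x_t\|^2+4900\gamma^2)}N\\
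&\le\langle v_t,x_t\rangle+\frac{\|x_t\|^2}{\tau}-35\gamma .
\end{aligned}\tag{9}
$$

Let $\Phi_t=e^{Z_t}+\frac\kappa2e^{2Z_t-Z_t^*}$. Using $e^s\le1+s+s^2$ for $|s|\le1$,

$$e^{Z_t}+\tfrac\kappa2e^{2Z_t-Z^*_{t-1}}\le\Phi_{t-1}+h_t(\Delta_t+2\Delta_t^2).$$

If $Z_t$ is not a new maximum, the left side equals $\Phi_t$. Otherwise it equals $\Phi_t+\frac\kappa2\frac{M_t}{M_{t-1}}(M_t-M_{t-1})$. In both cases,

$$\Phi_t-\Phi_{t-1}+\tfrac\kappa2(M_t-M_{t-1})\le h_t(\Delta_t+2\Delta_t^2).\tag{10}$$

We also have

$$M_t-M_{t-1}\le\max\{0,\,e^{Z_t}-e^{Z_{t-1}}\}\le2h_t\|x_t\|/N.\tag{11}$$

Add $N$ times (10) to $\gamma N/2$ times (11), apply (9), and sum over $t$:

$$N(\Phi_T-\Phi_0)+\frac{(\kappa+\gamma)N}2(M_T-1)\le\sum_th_t(y_t-35\gamma)\le\sum_th_t\langle v_t,\mu_t\rangle+\mathrm{Noise}.$$

The last inequality uses (8). Now use $\Phi_T\ge e^{Z_T}$, $\Phi_0\le3/2$ and $\kappa+\gamma\le2$, and multiply by $\epsilon/(3N)$. ∎

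**Proof of Theorem 6.** The iterate $w_t$ is a function of $(t,S_{t-1})$ multiplied by $1+\kappa e^{Z_{t-1}-Z^*_{t-1}}\in[1,1+\kappa]$. So the algorithm is $\kappa$-sensitive.

**Step 1: a pathwise bound.** Let $\Xi=\sum_t(x_t-\mathbb E_tx_t)$. We have $\|S_T\|\le\nu(S_T)+N=N(Z_T+1)+70\gamma T$. By (7),

$$\Big\langle\sum_t\mu_t,u\Big\rangle\le\|u\|\big(N(Z_T+1)+79\gamma T\big)-\langle\Xi,u\rangle .$$

Convexity gives $R_T(u)\le\sum_t\langle\mu_t,u-w_t\rangle$. With the convention $0\log0=0$, we also have

$$\sup_z\Big\{\|u\|N(z+1)-\frac\epsilon3e^z\Big\}=\|u\|N\log\frac{3N\|u\|}\epsilon.\tag{12}$$

Combining these facts with Lemma 13,

$$R_T(u)\le\epsilon+\|u\|\Big(79\gamma T+N\log\frac{3N\|u\|}\epsilon\Big)-\langle\Xi,u\rangle+\frac\epsilon{3N}\Big(\mathrm{Noise}-\frac{(\kappa+\gamma)N}2M_T\Big).\tag{13}$$

Since $\mathbb E[\Xi]=0$ and $\mathbb E[\mathrm{Noise}]\le0$, the bound in expectation follows.

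**Step 2: the noise.** For $0\le\theta\le1/(6\tau)$, (8) gives

$$\mathbb E_t\,e^{\theta(y_t-\mathbb E_ty_t)}\le1+81\tau\gamma\theta^2\le e^{14\gamma\theta}.$$

Fix $H>0$ and use the predictable values $\theta_t=h_t\mathbf 1\{h_t\le H\}/(6\tau H)$. Markov's inequality for the resulting supermartingale shows that

$$\mathbb P\Big(\max_th_t\le H\ \text{ and }\ \mathrm{Noise}>6\tau H\lambda\Big)\le e^{-\lambda}.\tag{14}$$

We have $h_t\le2M_T$ and $1\le M_T\le e^{T/2}$. So one of the values $H=2e^{k/2}$, $k=1,\dots,T$, lies in $[2M_T,4M_T]$. By a union bound, with probability at least $1-Te^{-\lambda}$,

$$\mathrm{Noise}\le24\tau\lambda M_T.$$

The assumption on $N$ then makes the last term of (13) nonpositive.

**Step 3: the comparator.** By Lemma 15 and (7), with probability at least $1-2e^{-\lambda}$,

$$\|\Xi\|\le\sqrt{18\tau\gamma T\lambda}+\tfrac43\tau\lambda\le3\gamma T+3\tau\lambda.\tag{15}$$

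Substitute this in (13), and use $3\tau\lambda\le N$ and $3e\le9$. The total failure probability is at most $(T+2)e^{-\lambda}=\delta$. ∎

**Proof of Theorem 7.** *(a)* If $\Gamma=1$, play $w_t=0$, which achieves $2UT$.

Otherwise, run Algorithm 1 with $\tau=\Gamma^{1-q}$, so that $\gamma=\Gamma$, and with $N=1200\tau\lambda/(\kappa+\gamma)$. One of the last two entries in (2) attains the minimum, so $(\kappa+\Gamma)\Gamma^q\ge\Lambda$. Also $\lambda\le3\log(1/\delta)$, because $\delta\le1/T$. With $L=\log(UT/\epsilon)$, this gives

$$N\le1200\lambda\Gamma/\Lambda\le3600\,\Gamma T/L .$$

The logarithm in Theorem 6 is then $O(L)$ for $\|u\|\le U$. Since $\epsilon\le U\le UT\Gamma$, the algorithm achieves $O(UT\Gamma)$. Theorem 3 supplies the matching lower bound.

*(b)* Let $\tau=\epsilon/(9\lambda U)$. If $\tau<1$, playing zero suffices.

Otherwise, take $\kappa=0$, $N=560\tau$ and $H=3NU/\epsilon$. Run Algorithm 1 with $h_t$ replaced by $\min\{e^{Z_{t-1}},H\}$. This algorithm is order-blind.

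The convex function $f(z)=\int_{-\infty}^z\min\{e^s,H\}\,ds$ satisfies $f\ge0$, $f(0)\le1$ and

$$f(z+\Delta)-f(z)\le f'(z)(e^\Delta-1)\qquad\text{for all }z,\Delta .$$

Since $h_t=f'(Z_{t-1})$, inequalities (8) and (9) give

$$N\big(f(Z_T)-1\big)\le\sum_th_t\langle v_t,\mu_t\rangle+\mathrm{Noise}.$$

By (14), with probability at least $1-3e^{-\lambda}\ge1-\delta$, we have both $\mathrm{Noise}\le6\tau H\lambda=2N$ and (15). On this event,

$$\sum_t\langle\mu_t,w_t\rangle\ge\frac\epsilon3f(Z_T)-\epsilon .$$

In particular, $R_T(0)\le\epsilon$.

For $0<\|u\|\le U$, identity (12) remains valid with $f(z)$ in place of $e^z$. Indeed, the objective is concave and is stationary where $e^z=3N\|u\|/\epsilon\le H$. Arguing as in Step 1 above,

$$R_T(u)\le\epsilon+U\Big(82\gamma T+3\tau\lambda+N\log\Big(1+\frac{3NU}\epsilon\Big)\Big).$$

Finally, $3\tau\lambda U\le\epsilon$, $NU\le63\epsilon$ and $\gamma=(9\lambda U/\epsilon)^{p-1}$. ∎

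## E Technical Probability Bounds

The grouping argument in the first lemma is that of Montgomery-Smith (1990).

**Lemma 14.** *Let $b$ be a real vector with at most $rn$ entries, and let $\zeta_k$ be independent fair signs. Then*

$$\mathbb P\Big(\sum_k\zeta_kb_k\le-\frac{\|b\|_1}{2\sqrt n}\Big)\ge11^{-r}.$$

*Proof.* Split the entries into $r$ groups of size at most $n$. Let $b'$ be one group and $Y$ its signed sum. Then $\mathbb EY^2=\|b'\|_2^2$ and $\mathbb EY^4\le3\|b'\|_2^4$. The Paley–Zygmund inequality and symmetry give

$$\mathbb P\big(Y\le-\|b'\|_2/2\big)\ge3/32>1/11.$$

Also $\|b'\|_2\ge\|b'\|_1/\sqrt n$. Intersect these $r$ independent events. ∎

The second lemma is the Bernstein form of Theorem 3.4 in Pinelis (1994).

**Lemma 15.** *Let $X_1,\dots,X_T$ be martingale differences in a Hilbert space. Suppose that $\|X_t\|\le b$ and $\sum_t\mathbb E_t\|X_t\|^2\le V$ almost surely, for constants $b$ and $V$. Then for every $\lambda>0$, with probability at least $1-2e^{-\lambda}$,*

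$$\Big\|\sum_{t=1}^TX_t\Big\|\le\sqrt{2V\lambda}+\tfrac23b\lambda .$$
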